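\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{TSM: Tilt-Split-Merge Gradient and the Price of Depth\\ in Stochastic Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network with $T$ stochastic binary layers, ARM backpropagation branches at every layer. This takes up to $2T$ evaluations of the objective and time quadratic in $T$. We study how far the cost can be reduced by unbiased estimators that see the objective only through its values. We compare an estimator's second moment with that of an idealized baseline, namely the sum over layers of the objective's conditional variance times the layer's Fisher trace. For every network, the best worst-case ratio attainable with two evaluations is exactly an \emph{effective depth} $D$. When the layers have equal Fisher traces, $D=1+\frac12+\dots+\frac1T$. With $K$ evaluations, even adaptive ones, the ratio is at least $D/(K-1)$. For fully connected layers we derive the linear-time tilt-split-merge (TSM) estimator. We use it to match the total variance of ARM and of layerwise DisARM on every objective with $O(1+\log\rho)$ evaluations, where $\rho$ bounds the ratio of the total Fisher trace to that of the first layer. For identical layers at zero logits, with width much larger than $\ln T$, matching ARM's total variance takes $(\frac32+o(1))\ln T$ evaluations. Matching it in every layer separately takes more than $3T/4$.
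\end{abstract}

\section{Introduction}

Let $b=(b_1,\dots,b_T)$ be the hidden layers of a stochastic binary network with input $b_0=x$ and parameters $w=(w_1,\dots,w_T)\in\R^d$. Training the network requires the gradient of
\begin{equation}
\mathcal{E}(w)=\E_{b\sim q_w}[f(b)],\qquad q_w(b)=\prod\nolimits_{t=1}^T\mathrm{Bernoulli}\big(b_t;\sigma(\mathcal{T}_{w_t}(b_{t-1}))\big),
\end{equation}
where $\sigma$ is the sigmoid function. Any explicit dependence of $f$ on $w$ can be differentiated separately, so we treat $f$ as fixed. With $s_t$ the score of layer $t$, REINFORCE \citep{williams} estimates the gradient by $f(b)\sum_ts_t$. The natural baseline for layer $t$ is $\E[f\mid b_{1:t-1}]$, which removes the fluctuations of $f$ caused by earlier layers. This conditional mean is usually unknown.

ARM backpropagation \citep[Proposition 6 and Algorithm 2]{arm} removes the same fluctuations without learning a baseline. For each $t$ it generates two paths that share $b_{1:t-1}$, are antithetic in layer $t$, and continue independently. It then uses the difference of their objective values. The cost is up to $2T$ evaluations of $f$ and $\Theta(T^2)$ layer operations.

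Later work has mainly improved the estimator within one layer. DisARM \citep{disarm}, also called U2G \citep{u2g}, integrates out the uniform noise of ARM, and ARMS \citep{arms} couples more than two samples. The optimality theorems for U2G and ARMS concern one binary variable and a prescribed family of estimators. The cost of one pass per layer also occurs in REBAR \citep{rebar}, which discusses single-pass alternatives, and in RELAX \citep{relax}. \citet{psa} identify this cost as a key obstacle to training deep networks and reach linear time by accepting bias. Leave-one-out REINFORCE \citep{salimans,kool} is unbiased and takes linear time, but it passes the noise of the first layer to all $T$ layers. Reinforcement learning faces the same choice. One may branch at many states \citep{trpo} or only at the first, and \citet{lookback} consider both options. \citet{bpo} prove a variance reduction for a given branch point. We know of no earlier result that determines how many branches are needed to retain the benefit of branching at every layer.

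We show that the answer is logarithmic in the depth when the layers are comparable, and we identify the constant that governs it. Let $c_t=\E[|s_t|^2\mid b_{1:t-1}]$ be the Fisher trace of layer $t$, and define
\begin{equation}\label{eq:intro}
\B(f)=\sum_{t=1}^T\E\big[c_t\var(f\mid b_{1:t-1})\big],\qquad D=\E\sum_{t=1}^T\frac{c_t}{c_1+\dots+c_t}.
\end{equation}
The benchmark $\B(f)$ is the second moment of REINFORCE with exact conditional-mean baselines, with $|s_t|^2$ replaced by its conditional mean. Theorem~\ref{thm:main} states that two evaluations achieve second moment at most $D\,\B(f)$ for all $f$, and that no unbiased two-evaluation estimator achieves a smaller constant. This holds for each network at each parameter value with $D>0$. Section~\ref{sec:arm} draws consequences that do not involve the benchmark, by bounding from both sides the number of evaluations needed to match ARM itself. The lower bounds allow adaptive queries and nonlinear outputs. They do not cover estimators that differentiate a relaxation of $f$.

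Several ingredients have precedents. The closest is due to \citet[Proposition 2.6]{kahale}, who estimates an expectation by redrawing a random number of inputs. He shows that a harmonic schedule is optimal within his family of algorithms up to a logarithmic factor. Importance sampling for score-function gradients is studied by \citet{parmas}. Sampling pairs in proportion to a squared potential difference resembles the effective-resistance sampling of \citet{spielman}. Our treatment of adaptive linear measurements of a Gaussian vector is standard in information-based complexity \citep{ibc}. What is new here is a single function of the path that yields both an estimator and a matching lower bound against all unbiased estimators.

\section{TSM: Tilt-split-merge estimator}\label{sec:main}

We fix notation, state the main theorem, and prove it in three steps. We then turn the construction into a linear-time algorithm, summarized in Appendix~\ref{app:alg}.

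Write $\E_t$, $\var_t$ and $\cov_t$ for moments conditional on $b_{1:t}$. A quantity indexed by $t$ is \emph{predictable} if it is a function of $b_{1:t-1}$. Let $p_t=\sigma(\mathcal{T}_{w_t}(b_{t-1}))$. Let $J_t$ be the Jacobian of the logits of layer $t$ with respect to $w$, which vanishes outside the block $w_t$. The scores, Fisher traces and gradient are
\[
s_t=J_t^\top(b_t-p_t),\qquad c_t=\E_{t-1}|s_t|^2,\qquad C_t=\sum\nolimits_{i\le t}c_i,\qquad g(f)=\sum\nolimits_t\E[fs_t].
\]
In this section $J_t$ may be any predictable matrix supported on block $t$. This will let us switch layers off later. For a random vector $G$, $\var[G]=\E|G-\E G|^2$ denotes its total variance.

It is useful to allow general weights in \eqref{eq:intro}. Let $\gamma_t\ge0$ be predictable, put $\Gamma_t=\sum_{i\le t}\gamma_i$, and assume $\Gamma_t>0$ wherever $c_t>0$. Terms with $\Gamma_t=0$ are read as zero. Define
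\begin{equation}\label{eq:defs}
\B(f)=\sum_t\E[\gamma_t\var_{t-1}f],\qquad D=\E\sum_t\frac{c_t}{\Gamma_t}.
\end{equation}
The choice $\gamma_t=c_t$ gives \eqref{eq:intro}. Let $\varepsilon\le1$ be the least number such that $\E_{t-1}\langle\theta,s_t\rangle^2\le\varepsilon c_t$ for all unit vectors $\theta$, all layers and all states. If each unit has its own parameters, $\varepsilon$ is the largest share of one unit in its layer's Fisher trace.

A \emph{$K$-evaluation estimator} knows the network and has a private random seed. It evaluates $f$ at up to $K$ binary configurations of its choice and returns $\hat g\in\R^d$. Each query and the output may be any Borel function of the seed and the earlier answers. The estimator is \emph{unbiased} if $\E\hat g=g(f)$ for every real-valued $f$. Let $R_K$ be the infimum of all $R$ for which some unbiased $K$-evaluation estimator satisfies
\begin{equation}\label{eq:ratio}
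\E|\hat g|^2\le R\,\B(f)\quad\text{for every }f.
\end{equation}

\begin{theorem}[Price of depth]\label{thm:main}
For every network and all weights as above with $D>0$, we have $R_2=D$. For every $K\ge2$,
\begin{equation}\label{eq:main}
\frac{D}{K-1}\;\le\;R_K\;\le\;D\left(\frac{1}{(\sqrt K-1)^2}+\varepsilon\right).
\end{equation}
If $\E|\hat g|^2$ is replaced by $\var[\hat g]$ in \eqref{eq:ratio}, the optimal ratio lies between $R_K-\varepsilon D$ and $R_K$.
\end{theorem}

In particular, $R_K=(1+o(1))D/K$ when $K\to\infty$ and $K\varepsilon\to0$. For $\gamma_t=c_t$ and $c_1>0$, the inequality $c_t/C_t\le\ln(C_t/C_{t-1})$ gives, on every path,
\begin{equation}\label{eq:log}
\sum\nolimits_tc_t/C_t\le\min\{T,\;1+\ln(C_T/c_1)\}.
\end{equation}
If all the $c_t$ are equal, then $D=H_T:=\sum_{t\le T}1/t$.

\subsection{Optimal two-evaluation estimator}

For $\tau\in\{1,\dots,T\}$, let $P_\tau$ be the law of two paths $(b,b')$ of the network that share $b_{1:\tau-1}$ and then continue independently. Define the finite measure
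\[
\mu(\tau,b,b')=\tfrac12\gamma_\tau(b)P_\tau(b,b').
\]
It is symmetric in $b$ and $b'$, because $\gamma_\tau$ depends only on the shared layers. For a function $h$ of the path, write $\Delta h=h(b)-h(b')$ and $d_th=\E_th-\E_{t-1}h$. Both halves of the proof rest on the \emph{discounted score}
\begin{equation}\label{eq:X}
X(b)=\sum_{t=1}^T\frac{s_t}{\Gamma_t}\in\R^d.
\end{equation}

\begin{lemma}[Pair representation]\label{lem:pair}
For every $f$,
\[
\B(f)=\int(\Delta f)^2d\mu=\sum_t\E[\Gamma_t(d_tf)^2],\qquad g(f)=\int\Delta f\,\Delta X\,d\mu,\qquad D=\int|\Delta X|^2d\mu.
\]
\end{lemma}

\begin{proof}
For scalar $f$ and $h$, conditional independence of the two paths and orthogonality of martingale differences give
\begin{equation}\label{eq:bilinear}
\int\Delta f\,\Delta h\,d\mu=\sum_\tau\E[\gamma_\tau\cov_{\tau-1}(f,h)]=\sum_\tau\sum_{t\ge\tau}\E[\gamma_\tau\,d_tf\,d_th]=\sum_t\E[\Gamma_t\,d_tf\,d_th].
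\end{equation}
Taking $h=f$ proves the first claim. Since $\Gamma_t$ is predictable and $\E_{t-1}s_t=0$, we have $d_tX=s_t/\Gamma_t$. Applying \eqref{eq:bilinear} to each coordinate of $X$ gives
\[
\int\Delta f\,\Delta X\,d\mu=\sum_t\E[d_tf\,s_t]=g(f),\qquad\int|\Delta X|^2d\mu=\sum_t\E\frac{|s_t|^2}{\Gamma_t}=D.\qedhere
\]
\end{proof}

By the lemma, $\nu=|\Delta X|^2\mu/D$ is a probability measure, and it does not depend on $f$. Draw $(\tau,b,b')\sim\nu$ and return
\begin{equation}\label{eq:opt}
g_{\mathrm{opt}}=D\,\big(f(b)-f(b')\big)\frac{X(b)-X(b')}{|X(b)-X(b')|^2}.
\end{equation}
Then $\E g_{\mathrm{opt}}=\int\Delta f\Delta X\,d\mu=g(f)$ and
\[
\E|g_{\mathrm{opt}}|^2=D\int_{\Delta X\ne0}(\Delta f)^2d\mu\le D\,\B(f).
\]
Hence $R_2\le D$. Whereas ARM uses a split at layer $\tau$ for that layer alone, \eqref{eq:opt} uses it for every layer $t\ge\tau$, with weight proportional to $1/\Gamma_t$.

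\subsection{Lower bound via random linear objectives}

The hard objectives are linear in the same function $X$. The following lemma, proved in Appendix~\ref{app:proofs}, bounds what $K$ evaluations reveal about their coefficients. One evaluation is spent on an unknown additive constant.

\begin{lemma}[Information in $K$ evaluations]\label{lem:info}
Let $Y$ be any map from configurations to $\R^d$, let $M>0$, and let $f=M\eta+\langle\theta,Y\rangle$, where $(\eta,\theta)$ is standard Gaussian in $\R^{1+d}$. Let $\cH$ consist of the seed and the answers of a $K$-evaluation estimator run on $f$, where $K\ge1$. Then $\bar\theta=\E[\theta\mid\cH]$ satisfies
\[
\E|\bar\theta|^2\le K-1+M^{-2}\max_b|Y(b)|^2.
\]
\end{lemma}

Suppose an unbiased $K$-evaluation estimator satisfies \eqref{eq:ratio} with $R<\infty$. Take $Y=X$ in Lemma~\ref{lem:info}. Then $\Delta f=\langle\theta,\Delta X\rangle$, so Lemma~\ref{lem:pair} gives
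\[
\langle\theta,g(f)\rangle=\B(f)=\int\langle\theta,\Delta X\rangle^2d\mu.
\]
The mean of this quantity over $\theta$ is $D$. Averaging also over the seed, we obtain $\E|\hat g|^2\le RD$ from \eqref{eq:ratio} and $\E\langle\theta,\hat g\rangle=D$ from unbiasedness. Since $\hat g$ is a function of $\cH$, the Cauchy--Schwarz inequality gives
\[
D^2=\big(\E\langle\bar\theta,\hat g\rangle\big)^2\le\E|\bar\theta|^2\,\E|\hat g|^2\le\big(K-1+M^{-2}\max|X|^2\big)RD.
\]
Letting $M\to\infty$ proves $R_K\ge D/(K-1)$, and therefore $R_2=D$.

For the statement about variances, let $\theta$ be any unit vector. Lemma~\ref{lem:pair} and Cauchy--Schwarz give
\[
\langle\theta,g(f)\rangle^2\le\B(f)\,\B(\langle\theta,X\rangle)=\B(f)\sum_t\E\frac{\langle\theta,s_t\rangle^2}{\Gamma_t}\le\varepsilon D\,\B(f).
\]
The second moment and the variance of an unbiased estimator thus differ by $|g(f)|^2\le\varepsilon D\,\B(f)$.

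\subsection{Generalization to many evaluations}\label{sec:many}

It remains to prove the upper bound in \eqref{eq:main}. Put $Y_\tau=\sum_{t\ge\tau}s_t/\Gamma_t$ and
\[
\Lambda_\tau=\E_{\tau-1}|Y_\tau|^2=\sum_{t\ge\tau}\E_{\tau-1}[c_t/\Gamma_t^2],\qquad\text{so that}\qquad\sum_\tau\E[\gamma_\tau\Lambda_\tau]=D.
\]
Write $K=m+n$ with $m,n\ge1$. Draw $(\tau,b_{1:\tau-1})$ with probability $q_w(b_{1:\tau-1})\gamma_\tau\Lambda_\tau/D$. From this prefix draw $m$ ordinary continuations, and let $\bar f$ be their average objective value. Draw $n$ further continuations $b^{(k)}$ from the conditional law reweighted by $|Y_\tau|^2/\Lambda_\tau$. All continuations are conditionally independent. Return
\[
\hat g=\frac Dn\sum_{k=1}^n\big(f(b^{(k)})-\bar f\big)\frac{Y_\tau(b^{(k)})}{|Y_\tau(b^{(k)})|^2}.
\]

Condition on $\tau$, the prefix and $\bar f$. Because $\E_{\tau-1}Y_\tau=0$, each summand has mean $a_\tau/\Lambda_\tau$, where $a_\tau=\cov_{\tau-1}(f,Y_\tau)=\cov_{\tau-1}(f,X)$. Hence $\E\hat g=\sum_\tau\E[\gamma_\tau a_\tau]=g(f)$ by \eqref{eq:bilinear}. After averaging over $\bar f$, each summand has second moment at most $(1+1/m)\var_{\tau-1}f/\Lambda_\tau$. Also $\E_{\tau-1}\langle\theta,Y_\tau\rangle^2\le\varepsilon\Lambda_\tau$ for unit $\theta$, so $|a_\tau|^2\le\varepsilon\Lambda_\tau\var_{\tau-1}f$. It follows that
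\[
\E\big[|\hat g|^2\mid\tau,b_{1:\tau-1}\big]\le\frac{D^2\var_{\tau-1}f}{\Lambda_\tau}\left(\frac{1+1/m}{n}+\varepsilon\right),
\]
and therefore $\E|\hat g|^2\le D\big((1+1/m)/n+\varepsilon\big)\B(f)$. For $m=\lceil\sqrt K\rceil-1$ we have $1+1/m\le\sqrt K/(\sqrt K-1)$ and $n\ge K-\sqrt K$. This completes the proof of Theorem~\ref{thm:main}.\qed

The proof used only that there are finitely many paths and that the scores are martingale differences. The theorem therefore also holds for categorical layers and for autoregressive models with shared parameters.

\subsection{Linear-time implementation}

The estimator \eqref{eq:opt} requires the value of $D$ and a sample from $\nu$. TSM needs only a number $\bar D>0$ with $\sum_tc_t/\Gamma_t\le\bar D$ on every path, such as the one supplied by \eqref{eq:log}. It has three steps.
\begin{itemize}
\item \emph{Tilt.} During a forward pass, select at most one layer, choosing layer $t$ with probability $c_t/(\Gamma_t\bar D)$. Reweight its conditional law by $|s_t|^2/c_t$. Return zero if no layer is selected.
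\item \emph{Split.} Choose $\tau\le t$ with probability $\gamma_\tau/\Gamma_t$. Redraw layers $\tau,\dots,T$ from the unmodified network to obtain $b'$.
\item \emph{Merge.} Return
\begin{equation}\label{eq:tsm}
g_{\mathrm{TSM}}=\bar D\,\big(f(b)-f(b')\big)\frac{Y_\tau(b)-Y_\tau(b')}{|Y_\tau(b)|^2+|Y_\tau(b')|^2}.
\end{equation}
\end{itemize}
Appendix~\ref{app:alg} specifies how the layer is selected online.

\begin{proposition}[TSM]\label{prop:tsm}
The TSM estimator is unbiased, evaluates $f$ at most twice, and satisfies $\E|g_{\mathrm{TSM}}|^2\le2\bar D\,\B(f)$ for every $f$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. We say that a network has \emph{unit-wise parameters} if the rows $J_{tv}$ of each $J_t$ are mutually orthogonal. This holds for fully connected affine layers, where $|J_{tv}|^2=1+|b_{t-1}|^2$. With unit-wise parameters, $|s_t|^2=\sum_v|J_{tv}|^2(b_{tv}-p_{tv})^2$. Reweighting $\mathrm{Bernoulli}(p)$ by $(b-p)^2/(p(1-p))$ gives $\mathrm{Bernoulli}(1-p)$. The tilt therefore amounts to choosing one unit with probability proportional to $|J_{tv}|^2p_{tv}(1-p_{tv})$ and \emph{negating its logit}. For fully connected layers, TSM costs at most two forward passes and two score computations.

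\section{Backpropagation with fewer evaluations than ARM}\label{sec:arm}

We now compare directly with the layerwise estimators. Given $b_{1:t-1}$, draw a vector $u_t$ of independent uniform variables on $(0,1)$. Set $b_t=\one_{[u_t>1-p_t]}$ and $\tilde b_t=\one_{[u_t<p_t]}$, and continue the two paths independently to obtain $b$ and $\tilde b$. The estimates for block $t$ are
\begin{align}
G_t^{\mathrm{ARM}}&=\big(f(b)-f(\tilde b)\big)\,\one_{[b_t\ne\tilde b_t]}\,J_t^\top(u_t-\tfrac12),\\
G_t^{\mathrm{Dis}}&=\big(f(b)-f(\tilde b)\big)\,J_t^\top\xi_t,\qquad\xi_{tv}=\tfrac12\max(p_{tv},1-p_{tv})(b_{tv}-\tilde b_{tv}).
\end{align}
We use two known facts. First, $\E_{t-1}G_t^{\mathrm{ARM}}=\E_{t-1}[fs_t]$ \citep[Theorem 1 and Proposition 6]{arm}. Second, $G_t^{\mathrm{Dis}}=\E[G_t^{\mathrm{ARM}}\mid b,\tilde b]$ \citep{disarm}, so DisARM has the same conditional mean and no larger variance.

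The blocks are disjoint, so the total variance of either method is the sum of its block variances, however the layers share their randomness. In particular, using one main path $b$ for all layers reduces the cost to $T+1$ evaluations without changing these variances.

\subsection{Matching the total variance}

\begin{proposition}[Logarithmically many evaluations suffice]\label{prop:dom}
Suppose the network has unit-wise parameters, $c_1>0$, and $C_T\le2^Lc_1$ on every path for a given $L>0$. There is an unbiased estimator $\hat g$, using at most $28(L+1)$ evaluations and at most as many forward passes, such that for every $f$,
\[
\var[\hat g]\le\sum\nolimits_t\var[G_t^{\mathrm{Dis}}]\le\sum\nolimits_t\var[G_t^{\mathrm{ARM}}].
\]
\end{proposition}

The estimator applies DisARM to the few layers at which $C_t$ more than doubles, and TSM to all the others. For fully connected layers of width at most $V$, one may take $L=\log_2(1+TV(V+1)/(4c_1))$ at any parameter value. The number of layer operations falls from $\Theta(T^2)$ to $O((L+1)T)$.

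The constant $28$ is not optimized, but the sharp constant can be found in a basic case. Call a network \emph{balanced} if every layer has $V$ units and, in every state, all logits are zero and $J_tJ_t^\top=\kappa I$ for one constant $\kappa>0$. One example is a fully connected network with $\pm1$-coded inputs of width $V$ at $w=0$, where $\kappa=V+1$. Another is the same network with only its biases trained, where $\kappa=1$. A balanced network has $|s_t|^2=c_t=c:=\kappa V/4$ and $\varepsilon=1/V$.

\begin{theorem}[Evaluations needed to match ARM]\label{thm:sharp}
For a balanced network, let $K^*$ be the least $K$ for which some unbiased $K$-evaluation estimator has $\var[\hat g]\le\sum_t\var[G_t^{\mathrm{ARM}}]$ for every $f$. For all $V$ and $T$,
\[
K^*\ge\tfrac32\ln T-1.
\]
If $T\to\infty$ and $V/\ln T\to\infty$, then $K^*=(\frac32+o(1))\ln T$.
\end{theorem}

\subsection{Matching the variance of every layer}

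The saving comes from redistributing variance among the layers. If that is forbidden, the linear number of evaluations in ARM is optimal up to a constant.

\begin{proposition}[Layerwise guarantees]\label{prop:layer}
Consider an unbiased $K$-evaluation estimator on a balanced network, with blocks $\hat g_t$.
\begin{itemize}
\item[(a)] If $\var[\hat g_t]\le\var[G_t^{\mathrm{ARM}}]$ for all $t$ and $f$, then $K\ge1+3T/4$.
\item[(b)] If $\var[\hat g_t]\le\var[G_t^{\mathrm{Dis}}]$ for all $t$ and $f$, then $K\ge T+1$. DisARM with a shared main path attains this bound.
\end{itemize}
\end{proposition}

The three results of this section are proved in Appendix~\ref{app:proofs}. They concern independent continuations, as in the published ARM algorithm. A remark after the proofs shows that the logarithmic bound does not extend to a variant whose two continuations share their noise.

\section{An analytic example}

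Take the balanced network with only its biases trained, and let $\gamma_t=c$. Then $\B(f)$ is exactly the second moment of REINFORCE with the baselines $\E_{t-1}f$. The tilt has no effect here. With $\bar D=H_T$, TSM draws $t$ with probability $1/(tH_T)$ and splits at a uniformly chosen layer $\tau\le t$. Table~\ref{tab:ex} lists the least ratio $R$ in \eqref{eq:ratio} for several estimators.

\begin{table}[h]
\centering
\caption{Worst-case ratio of second moment to $\B(f)$ on the balanced network with trained biases.}\label{tab:ex}
\medskip
\begin{tabular}{lccc}
\toprule
Estimator & Evaluations & Ratio & Ratio at $T=100$\\
\midrule
ARM backpropagation & $2T$ (or $T+1$) & $4/3$ & $1.33$\\
ARM on one random layer, scaled by $T$ & $2$ & $4T/3$ & $133.3$\\
ARM on all layers at once & $2$ & $4T/3$ & $133.3$\\
Two-sample leave-one-out REINFORCE & $2$ & $\ge T-1$ & $\ge99$\\
TSM, Equation \eqref{eq:tsm} & $2$ & $\le2H_T$ & $\le10.4$\\
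Optimal, Equation \eqref{eq:opt} & $2$ & $H_T$ & $5.19$\\
\bottomrule
\end{tabular}
\end{table}

To verify the ARM rows, note that at zero logits $|u_t-\frac12|^2$ is independent of both paths and has mean $c/3$. For a split at layer $t$ we have $\E(f(b)-f(\tilde b))^2\le4\,\E\var_{t-1}f$. These two facts give the upper bounds, and $f(b)=b_{11}$ attains all three. For the same $f$, each block $t\ge2$ of the leave-one-out estimator $\frac12\Delta f\sum_t\Delta s_t$ has second moment $c\var f=\B(f)$. Thus each of these direct reductions to two evaluations loses a factor of order $T$, while the unavoidable factor is $H_T$.

\section{Conclusion}

The effective depth $D=\E\sum_tc_t/C_t$ is the exact worst-case price of replacing idealized conditional-mean baselines by two evaluations of a black-box objective. The discounted score gives the optimal estimator, the hard objectives, and a linear-time algorithm for fully connected layers. On wide balanced networks, ARM's $2T$ evaluations can be reduced to $(\frac32+o(1))\ln T$, and no further, without increasing the total variance on any objective.

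We have not determined $R_K$ exactly for fixed $K\ge3$, and we have not tested TSM in training. Our hard objectives depend on all layers, as an evidence lower bound does. The upper bounds also cover objectives that depend only on the last layer, but the optimal cost for that smaller class remains open.

\appendix

\section{The TSM gradient algorithm}\label{app:alg}

\noindent\textbf{Input:} the network, the objective $f$, predictable weights $\gamma_t$ (by default $c_t$), and a bound $\bar D\ge\sum_tc_t/\Gamma_t$ that holds on every path.
\begin{enumerate}
\item Draw $y\sim\mathrm{Uniform}(0,\bar D)$ and set $e_0=0$.
\item For $t=1,\dots,T$, compute $p_t$, $c_t$, $\Gamma_t$ and $e_t=e_{t-1}+c_t/\Gamma_t$.
\begin{itemize}
\item If $e_{t-1}\le y<e_t$, set $t^*=t$ and draw $b_t$ from its conditional law reweighted by $|s_t|^2/c_t$. With unit-wise parameters, choose unit $v$ with probability $|J_{tv}|^2p_{tv}(1-p_{tv})/c_t$ and sample the layer with that unit's logit negated.
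\item Otherwise draw $b_t\sim\mathrm{Bernoulli}(p_t)$.
\end{itemize}
\item If $y\ge e_T$, return $0$.
\item Draw $\tau\le t^*$ with probability $\gamma_\tau/\Gamma_{t^*}$. Set $b'_{1:\tau-1}=b_{1:\tau-1}$ and draw $b'_{\tau:T}$ from the unmodified network.
\item On each of the two paths, compute $Y_\tau=\sum_{t\ge\tau}s_t/\Gamma_t$ using the unmodified probabilities. Return \eqref{eq:tsm}.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Additional evaluations can only increase $\E|\bar\theta|^2$, by conditional Jensen, so assume there are exactly $K$. Fix the seed and put $\zeta=(\eta,\theta)$. A query at $z$ returns the inner product of $\zeta$ with $(M,Y(z))$.

Apply Gram--Schmidt to these query vectors in order, obtaining $o_1,\dots,o_K$, with $o_k=0$ when the $k$th vector lies in the span of its predecessors. The vector $o_k$ is determined by the first $k-1$ answers. Given those answers, the $k$th answer is equivalent to $\langle\zeta,o_k\rangle$. By induction, the conditional law of $\zeta$ after $k$ answers is Gaussian with mean $\sum_{i\le k}\langle\zeta,o_i\rangle o_i$ and covariance $I-\sum_{i\le k}o_io_i^\top$. In particular, $\langle\zeta,o_k\rangle$ is $N(0,|o_k|^2)$ given the first $k-1$ answers. Therefore
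\[
\E\big(\E[\eta\mid\cH]\big)^2+\E|\bar\theta|^2=\sum_k\E\langle\zeta,o_k\rangle^2\le K.
\]
The first query is independent of $\zeta$. Its answer divided by $M$ thus estimates $\eta$ with mean squared error at most $M^{-2}\max|Y|^2$. The conditional mean does at least as well, so $\E(\E[\eta\mid\cH])^2\ge1-M^{-2}\max|Y|^2$. Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tsm}]
For a fixed path $b$, the intervals $[e_{t-1},e_t)$ are disjoint subsets of $[0,\bar D]$. For a layer with $c_t>0$, the probability of producing $b$ with $t^*=t$ is therefore
\[
q_w(b)\cdot\frac{c_t}{\Gamma_t\bar D}\cdot\frac{|s_t|^2}{c_t}=\frac{q_w(b)|s_t|^2}{\Gamma_t\bar D}.
\]
A layer with $c_t=0$ has $s_t=0$ and is never selected. Put $r=|Y_\tau(b)|^2$ and $r'=|Y_\tau(b')|^2$. The blocks are disjoint, so $r=\sum_{t\ge\tau}|s_t|^2/\Gamma_t^2$. Multiplying the display by $\gamma_\tau/\Gamma_t$ and summing over $t\ge\tau$ shows that $(\tau,b,b')$ is produced with probability
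\[
\gamma_\tau\,r\,P_\tau(b,b')/\bar D=2r\,\mu(\tau,b,b')/\bar D.
\]
With the remaining probability the output is zero.

Both $\mu$ and \eqref{eq:tsm} are symmetric in $(b,b')$, so we may replace $2r$ by $r+r'$ when computing moments. Moreover, $Y_\tau(b)-Y_\tau(b')=\Delta X$ and $|\Delta X|^2\le2(r+r')$. Lemma~\ref{lem:pair} now gives
\[
\E g_{\mathrm{TSM}}=\int\Delta f\Delta X\,d\mu=g(f),\qquad\E|g_{\mathrm{TSM}}|^2=\bar D\int_{r+r'>0}(\Delta f)^2\frac{|\Delta X|^2}{r+r'}\,d\mu\le2\bar D\,\B(f).\qedhere
\]
\end{proof}

The next two proofs use the shifted weights $\gamma_1=0$ and $\gamma_t=c_{t-1}$ for $t\ge2$. For these weights $\Gamma_t=C_{t-1}$, where $C_0=0$. By Lemma~\ref{lem:pair}, their benchmark is
\begin{equation}\label{eq:plus}
\B^+(f)=\sum_t\E[c_t\var_tf]=\sum_t\E[C_{t-1}(d_tf)^2].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Write $G_t=G_t^{\mathrm{Dis}}$ and $W=\sum_t\var[G_t]$.

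\emph{Step 1: $\B^+(f)\le2W$.} Condition on $b_{1:t-1}$, $b_t$ and $\tilde b_t$. The two continuations are independent, so the conditional variance of $G_t$ is $|J_t^\top\xi_t|^2$ times the sum of the two conditional variances of $f$. The pair $(b_t,\tilde b_t)$ is exchangeable. The law of total variance therefore gives
\[
\var[G_t]\ge2\,\E\big[|J_t^\top\xi_t|^2\var_tf\big].
\]
For unit $v$, let $\ell=\min(p_{tv},1-p_{tv})$. Each of the outcomes $(1,0)$ and $(0,1)$ of $(b_{tv},\tilde b_{tv})$ has probability $\ell$. Given $b_{1:t}$, the two values thus differ with probability at least $\ell/(1-\ell)$, and when they differ $\xi_{tv}^2=(1-\ell)^2/4$. Hence $\E_t\xi_{tv}^2\ge p_{tv}(1-p_{tv})/4$. Orthogonality of the rows gives $\E_t|J_t^\top\xi_t|^2\ge c_t/4$. Summing over $t$ proves the claim.

\emph{Step 2: heavy and light layers.} Let $h_t=\one_{[c_t>C_{t-1}]}$, which is predictable. Call layer $t$ heavy if $h_t=1$ and light otherwise. Layer 1 is heavy. Every later heavy layer more than doubles the cumulative trace, so a path has at most $L+1$ heavy layers. Since $x\le\log_2(1+x)$ on $[0,1]$, the light layers satisfy
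\begin{equation}\label{eq:light}
\sum_{t\ge2}(1-h_t)\frac{c_t}{C_{t-1}}\le\sum_{t\ge2}\log_2\frac{C_t}{C_{t-1}}\le L.
\end{equation}

\emph{Step 3: the heavy part.} Compute $\sum_th_tG_t$ along one main path, using at most $L+2$ evaluations. Its mean is $\sum_t\E[h_tfs_t]$. Put $g_t=\E G_t$ and $m_t=\E_{t-1}G_t=\E_{t-1}[d_tf\,s_t]$. Then
\begin{align*}
\var[h_tG_t]&\le\E|h_tG_t-g_t|^2=\E\big[h_t|G_t-g_t|^2\big]+\E\big[(1-h_t)|g_t|^2\big]\\
&\le\E\big[h_t|G_t-g_t|^2\big]+2\,\E\big[(1-h_t)|m_t-g_t|^2\big]+2\,\E\big[(1-h_t)|m_t|^2\big]\\
&\le2\var[G_t]+2\,\E\big[C_{t-1}(d_tf)^2\big].
\end{align*}
The last line uses conditional Jensen for the middle term. For the final term it uses $|m_t|^2\le c_t\E_{t-1}(d_tf)^2$ and $(1-h_t)c_t\le C_{t-1}$. By \eqref{eq:plus} and Step 1, the heavy part has total variance at most $2W+2\B^+(f)\le6W$.

\emph{Step 4: the light part.} Run TSM with $J_t$ replaced by $(1-h_t)J_t$, with the shifted weights of the original network, and with $\bar D=L$. This choice of $\bar D$ is valid by \eqref{eq:light}. By Proposition~\ref{prop:tsm}, the mean is $\sum_t\E[(1-h_t)fs_t]$ and the variance is at most $2L\,\B^+(f)\le4LW$.

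Finally, add the average of $12$ copies of the heavy part to the average of $\lceil8L\rceil$ copies of the light part, all independent. The sum is unbiased and has variance at most $W/2+W/2=W$. The numbers of evaluations and of forward passes are each at most $12(L+2)+2(8L+1)\le28(L+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In a balanced network, $b_t$ and $\tilde b_t$ are complementary almost surely. The quantity $|J_t^\top(u_t-\frac12)|^2=\kappa|u_t-\frac12|^2$ is independent of $(b,\tilde b)$ and has mean $c/3$.

\emph{Upper bound.} Let $W_t=\var[G_t^{\mathrm{ARM}}]$. Conditioning on $b_{1:t-1}$ and $u_t$, as in Step 1 above, gives $W_t\ge\frac23c\,\E\var_tf$. Estimate block 1 by the average of $j$ independent copies of $G_1^{\mathrm{ARM}}$. This costs $2j$ evaluations and has variance $W_1/j$. The variance left for the other blocks is
\[
(1-1/j)W_1+\sum_{t\ge2}W_t\ge\tfrac23(1-1/j)\,\B^+(f).
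\]
For those blocks use the estimator of Section~\ref{sec:many} with $K'$ evaluations, with $J_1$ replaced by zero and with the shifted weights. Here $D=H_{T-1}$ and $\varepsilon=1/V$, so it suffices that
\[
H_{T-1}\big((\sqrt{K'}-1)^{-2}+1/V\big)\le\tfrac23(1-1/j).
\]
Take $j=\lceil\sqrt{\ln T}\rceil$. If $T\to\infty$ and $V/\ln T\to\infty$, the condition holds for some $K'=(\frac32+o(1))\ln T$. Thus $K^*\le K'+2j=(\frac32+o(1))\ln T$.

\emph{Lower bound.} For positive numbers $\alpha_t$, apply Lemma~\ref{lem:info} with $Y=\sum_t\alpha_ts_t$. From now on, expectations include the random objective. Let $\theta_t$ and $\bar\theta_t$ denote blocks, and put $k_t=\E|\bar\theta_t|^2$. Then $\sum_tk_t\le K-1+o(1)$ as $M\to\infty$. Block $t$ of $g(f)$ is $\alpha_t\E[s_ts_t^\top]\theta_t$, so unbiasedness gives
\begin{equation}\label{eq:block}
\alpha_tc=\E\langle\theta_t,\hat g_t\rangle=\E\langle\bar\theta_t,\hat g_t\rangle\le\big(k_t\,\E|\hat g_t|^2\big)^{1/2}
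\end{equation}
whenever $\E|\hat g_t|^2$ is finite.

For ARM at layer $t$, averaging $(f(b)-f(\tilde b))^2$ over $\theta$ gives $|Y(b)-Y(\tilde b)|^2$. The blocks before $t$ contribute nothing to this squared distance, and block $t$ contributes $\alpha_t^2\kappa V=4c\alpha_t^2$. Each block $i>t$ contributes $2c\alpha_i^2$ in expectation, because its two scores are conditionally independent and centered. Hence
\begin{equation}\label{eq:armmoment}
\E|G_t^{\mathrm{ARM}}|^2=\frac{c^2}{3}\Big(4\alpha_t^2+2\sum_{i>t}\alpha_i^2\Big).
\end{equation}

Take $\alpha_t=1/t$ and put $Z=\sum_{t\le T}t^{-2}<\pi^2/6$. The sum of \eqref{eq:armmoment} over $t$ is $\frac23c^2(H_T+Z)$. An unbiased estimator whose variance is at most ARM's also has second moment at most ARM's. Sum \eqref{eq:block} over $t$, apply Cauchy--Schwarz, and let $M\to\infty$. This gives $c^2H_T^2\le(K-1)\cdot\frac23c^2(H_T+Z)$, so
\[
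K\ge1+\frac32\cdot\frac{H_T^2}{H_T+Z}\ge1+\frac32(H_T-Z)\ge\frac32\ln T-1.
\]
The last step uses $H_T\ge\ln T+\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Under the hypothesis of (a), $\E|\hat g_t|^2\le\E|G_t^{\mathrm{ARM}}|^2$ for each $t$. Combine \eqref{eq:block} and \eqref{eq:armmoment} to bound each $k_t$ from below. Summing over $t$ and letting $M\to\infty$ gives
\[
K-1\ge\sum_t\frac{3\alpha_t^2}{4\alpha_t^2+2\sum_{i>t}\alpha_i^2}.
\]
With $\alpha_t=\alpha^t$ and $\alpha\to0$, the right side tends to $3T/4$.

For DisARM, $|J_t^\top\xi_t|^2=\kappa V/16=c/4$, so \eqref{eq:armmoment} holds with $c^2/4$ in place of $c^2/3$. The same argument gives $K-1\ge T$. One main path and one branch per layer use $T+1$ evaluations, which proves (b).
\end{proof}

\noindent\textbf{Remark.} Suppose ARM is modified so that its two continuations share their noise. On the balanced network with only its biases trained, the two paths then differ only in layer $t$, and the sum over $i>t$ disappears from \eqref{eq:armmoment}. Taking $\alpha_t=1$ in the lower-bound argument gives $c^2T^2\le(K-1)\cdot4c^2T/3$. Matching even the total variance of this variant on every objective therefore requires $K\ge1+3T/4$.

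\end{document}
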